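# Hard Retrieval Destabilizes Soft Composition: Next-Token Prediction with Trained Keys and Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2024) proved that gradient descent on the merged weight matrix of a self-attention layer learns two things. A diverging component retrieves high-priority tokens, and a finite component mixes tokens within each strongly connected component (SCC) of a token-priority graph. We ask: *can these two components coexist when keys and queries are trained as separate matrices?* The answer depends on how the SCCs of different graphs overlap. We introduce a graph condition, *frustration*, which holds with high probability over a broad range of random datasets. The least sharpness compatible with excess loss $\varepsilon$ is $\Theta(\log(1/\varepsilon))$ on frustrated data and is bounded on all other data. On frustrated data, gradient descent with step sizes drawn from an arbitrarily narrow interval near $h$ almost surely fails to produce the hard–soft decomposition, however small $h$ is. Its excess loss is at least $e^{-C/h}$ most of the time, and wide heads do reach $e^{-c/h}$. For step sizes decaying as $(\log\tau)^{-\alpha}$, the critical exponent for polynomial convergence is $\alpha=1$. The lower bounds follow from a volume argument that needs neither convergence nor boundedness of the iterates.

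## 1 Introduction

An attention layer scores tokens through the product $W=W_KW_Q^\top$ of its key and query matrices. Theoretical studies often train $W$ directly. In that setting, Li et al. (2024) described what next-token prediction teaches a single layer. Each query token has a *token-priority graph* (TPG), and gradient descent produces
$$W_\tau\approx C_\tau W_{\rm hard}+W_{\rm soft},\qquad C_\tau\to\infty. \tag{1}$$
The first term orders the SCCs of each graph. The second sets the attention probabilities inside an SCC. Their informal theorem states (1) for the product $W_KW_Q^\top$, and their formal theorem proves it for the merged matrix.

Existing work suggests that factorization mainly changes the norm that selects $W_{\rm hard}$ (Tarzanagh et al., 2023; Sheen et al., 2024; Zhao et al., 2024). However, factorization also couples the two terms of (1). The soft component sits at a minimum of positive curvature, and this curvature is multiplied by the squared size of the keys and queries. The hard component needs keys or queries to grow. This leads to two questions:

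- *On which datasets can the hard component grow without making the soft component sharp?*
- *On the remaining datasets, how accurate can gradient descent be at a given step size?*

The first question cannot be decided one graph at a time, because all graphs share the same keys. A cycle in one graph limits the size of its query and the distances between its keys. Another graph may need to pull those same keys apart, while a cycle of its own limits its query. We call such data *frustrated*. Five samples over three tokens suffice.

**Theorem 1 (informal).** *Train $(W_K,W_Q)$ on a frustrated dataset by full-batch gradient descent, with step sizes drawn independently from an arbitrarily narrow interval near $h$. From almost every initialization, the decomposition (1) almost surely fails, and the excess loss is at least $e^{-C/h}$ at all but a small fraction of iterations. For wide heads and small $h$, an excess loss of $e^{-c/h}$ is attained.*

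Our contributions are as follows.

1. We prove that frustration is necessary and sufficient for unbounded sharpness along every minimizing sequence, and we determine the order of growth (Section 3).
2. We bound the time-averaged log-sharpness of gradient descent on a general class of objectives. This gives the floor $e^{-C/h}$. A global convergence analysis gives the matching upper bound and the critical step-size decay (Section 4).
3. For exactly constant steps, we show that the usual directional convergence of the factors is incompatible with a bounded soft component. We also show that a single graph, which is never frustrated, need not have a loss floor (Section 5).

## 2 Problem Setup

*Notation.* We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Constants $c,C>0$ may depend on the dataset and may change from line to line.

**Next-token prediction problem.** The vocabulary $[K]$ has embeddings $e_1,\dots,e_K$. Sample $i\in[n]$ is a sequence $X_i$ of embeddings $x_{it}$, with last token $\bar x_i$ and label $y_i$. We keep Assumptions 1 and 2 of Li et al. (2024): the fixed linear head is dual to the embeddings, and the set $O_i=\{t:x_{it}=e_{y_i}\}$ is nonempty. In particular, the embeddings are linearly independent. Weights orthogonal to their span neither move nor affect the loss, so we take the embedding dimension to be $K$.

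**Loss.** Let $s_i=\mathrm{softmax}(X_iW\bar x_i)$, $M_{it}=(x_{it}-e_{y_i})\bar x_i^\top$ and $\Gamma=\max_{i,t}|M_{it}|$. The log-loss and the excess loss are
$$\mathcal L(W)=-\frac1n\sum_i\log\sum_{t\in O_i}s_{it}=\frac1n\sum_i\log\frac{\sum_te^{\langle M_{it},W\rangle}}{|O_i|},\qquad \Delta(W)=\mathcal L(W)-\inf\mathcal L. \tag{2}$$

**Key–query model.** Write $A=W_K$ and $B=W_Q$, both in $\mathbb R^{K\times r}$. Put $\theta=(A,B)$, $W=AB^\top$ and $f(\theta)=\mathcal L(W)$. Token $x$ has key $a_x=A^\top e_x$ and query $b_x=B^\top e_x$. We study
$$\theta_{\tau+1}=\theta_\tau-\eta_\tau\nabla f(\theta_\tau), \tag{GD}$$
and write $\Delta_\tau=\Delta(W_\tau)$.

### 2.1 Token-priority Graphs

The TPG $\mathcal G^{(k)}$ has an edge $y\to x$, for $x\ne y$, whenever some input ending in $k$ contains $x$ and has label $y$. We call an edge a *tie* if its endpoints lie in one SCC, and *strict* otherwise. We assume throughout that some edge is strict, since otherwise there is no hard retrieval.

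Each nonzero $M_{it}$ corresponds to an edge. Let $\mathcal S_{\rm fin}$ be the span of the matrices of ties, and let $\Pi$ be the orthogonal projection onto it. Define the margin
$$m(W)=\min\{-\langle M_{it},W\rangle:\ M_{it}\text{ is strict}\}.$$
The Graph-SVM constraints are $\Pi W=0$ and $m(W)\ge1$. They are feasible (Li et al., 2024, Lemma 1), and $W^{\rm svm}$ is their least-norm solution.

There is a unique $W^{\rm fin}\in\mathcal S_{\rm fin}$ such that $\Delta\to0$ if and only if $m(W)\to\infty$ and $\Pi W\to W^{\rm fin}$ (Appendix A). These two limits express hard retrieval and soft composition, respectively.

### 2.2 Frustration

Call a TPG *cyclic* if it has a tie. Call two tokens *linked* if they are joined by a chain of ties, possibly taken from different TPGs. Each token is linked to itself, so this is an equivalence relation.

**Definition 1 (Frustrated dataset).** A dataset is *frustrated* if the strict edges of some cyclic TPG contain a directed cycle once linked tokens are identified. A loop counts as a cycle.

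For example, consider
$$(2,1)\mapsto1,\quad(2,1)\mapsto2,\quad(3,2)\mapsto2,\quad(3,2)\mapsto3,\quad(1,2)\mapsto2.$$
Here $\mathcal G^{(1)}$ ties tokens 1 and 2, while the cyclic graph $\mathcal G^{(2)}$ has the strict edge $2\to1$. This pattern is typical under the sampling scheme used in the experiments of Li et al. (2024).

**Proposition 1.** *Fix $T\ge2$. Draw $n$ sequences of $T$ independent uniform tokens, each labeled by its token at a uniform position. If $K^{9/5}\log K\le n\le\frac12K^2\log K$, the dataset is frustrated with probability tending to one as $K\to\infty$.*

## 3 The Sharpness Cost of Hard Retrieval

Define the least sharpness at accuracy $\varepsilon$ by
$$\Lambda(\varepsilon)=\inf\{\lambda_{\max}(\nabla^2f(\theta)):\ \Delta(AB^\top)\le\varepsilon\}.$$
The infimum includes arbitrarily unbalanced factorizations.

**Theorem 2.** *Let $r\ge K$. As $\varepsilon\to0$, $\Lambda(\varepsilon)=\Theta(\log(1/\varepsilon))$ if the dataset is frustrated, and $\Lambda(\varepsilon)=O(1)$ otherwise.*

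The lower bound holds at every width, in the following form.

**Lemma 1.** *Let the dataset be frustrated and fix $\Delta_0>0$. There are $c,C,C'>0$ such that, whenever $\Delta(W)\le\Delta_0$,*
$$\lambda_{\max}(\nabla^2f(\theta))\ \ge\ c\,m(W)-C\ \ge\ c\log(1/\Delta(W))-C'.$$

A tie $y\to x$ in $\mathcal G^{(k)}$ contributes curvature of order $|b_k|^2+|a_y-a_x|^2$. Bounded sharpness therefore bounds the queries of cyclic graphs and the differences of linked keys. Around a frustrated cycle, the margins sum to an expression in just these quantities.

## 4 Global Behavior of Gradient Descent

### 4.1 A Loss Floor at Every Step Size

Large sharpness alone does not prove that gradient descent fails. The usual stable-manifold argument needs a limit point. Here a successful trajectory would be unbounded, and its sharp directions might keep changing. We avoid this difficulty by tracking volumes, under the following assumption.

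**Assumption 1 (Generic step sizes).** The steps are $\eta_\tau=h_\tau\xi_\tau$. The $h_\tau\in(0,1]$ are deterministic, and the $\xi_\tau\in[1,2]$ are independent with densities bounded by some $\beta$.

For instance, $\xi_\tau$ may be uniform on $[1,1+10^{-9}]$. Gradients are exact. The randomness serves only to keep $1/\eta_\tau$ from resonating with an eigenvalue of the Hessian.

**Theorem 3.** *Let $f:\mathbb R^D\to\mathbb R$ be any $C^2$ function that is definable in the real exponential field and satisfies $|\nabla f(\theta)|\le\Gamma|\theta|$. Under Assumption 1, for almost every $\theta_0$, almost surely*
$$\limsup_{N\to\infty}\frac1N\sum_{\tau<N}\log\big(1+\eta_\tau\|\nabla^2f(\theta_\tau)\|\big)\le C,$$
*where $C$ depends only on $f$ and $\beta$.*

The attention loss qualifies, since it is built from polynomials, $\exp$ and $\log$. Combining Theorem 3 with Lemma 1 gives our main result.

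**Theorem 4.** *Let the dataset be frustrated, let $r\ge1$, and suppose Assumption 1 holds. For each $\delta>0$ there is $C_\delta$, depending only on $\delta,\beta,r$ and the dataset, such that the following hold almost surely for almost every $\theta_0$.*

*(a) The set $\{\tau:\Delta_\tau<\exp(-C_\delta/h_\tau)\}$ has upper density at most $\delta$.*

*(b) If $h_\tau\equiv h$, then $m(W_\tau)\to\infty$ and $\sup_\tau|\Pi W_\tau|<\infty$ do not both hold.*

Part (b) excludes (1) for every feasible $W_{\rm hard}$ and every $W_{\rm soft}$, whichever norm is used to select them. Factorization is responsible for this failure. With the same steps and $2h\le\Gamma^{-2}$, the merged model has $\Delta_\tau=O(1/(h\tau))$, by Lemma 2(c) below and the descent lemma.

### 4.2 Matching Upper Bounds

Call $\theta_0$ *nondegenerate* if $A_0^\top A_0-B_0^\top B_0$ has $K$ positive or $K$ negative eigenvalues. This matrix has generic rank $\min(r,2K)$. Hence almost every initialization is nondegenerate when $r\ge2K-1$.

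**Theorem 5.** *Fix any dataset, a nondegenerate $\theta_0$ and $\alpha>1$. There are $h_0,c,C>0$ such that the following hold for all $h\le h_0$ and all steps $\eta_\tau\in[h_\tau,2h_\tau]$.*

*(a) If $h_\tau\equiv h$, the excess loss decreases monotonically until it reaches $\varepsilon=e^{-c/h}$. This takes at most $C/\varepsilon$ steps.*

*(b) If $h_\tau=h(\log(\tau+3))^{-\alpha}$, then*
$$\Delta_\tau=O\big((\log\tau)^{\alpha-1}/\tau\big),\qquad\Pi W_\tau\to W^{\rm fin},\qquad|W_\tau|=O(\log\tau),$$
*and every limit point of $W_\tau/\log\tau$ satisfies the Graph-SVM constraints.*

On frustrated data, maintaining accuracy $\varepsilon$ therefore requires generic steps of size $O(1/\log(1/\varepsilon))$, and steps of that order suffice to reach it.

The two theorems also locate a threshold among the schedules $(\log\tau)^{-\alpha}$. For $\alpha>1$, both mechanisms are restored at nearly the $1/\tau$ rate of the merged model. For $\alpha<1$, Theorem 4 gives $\Delta_\tau\ge\exp(-C(\log\tau)^\alpha)$ most of the time, which rules out every polynomial rate.

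## 5 Further Investigation on Constant Step Sizes

This section examines the two hypotheses of Theorem 4.

**Exactly constant steps.** In the standard picture of implicit bias for factorized models, the parameters diverge along a direction of positive margin (Lyu and Li, 2020; Ji and Telgarsky, 2020). This picture is incompatible with soft composition even when the steps are deterministic.

**Theorem 6.** *Suppose some TPG has both a tie and a strict edge, as it does in every frustrated dataset. Let $\eta_\tau\equiv\eta>0$, where $1/\eta$ is not a singular value of $\nabla\mathcal L(0)$. For almost every $\theta_0$, if $|\theta_\tau|\to\infty$ and $\theta_\tau/|\theta_\tau|\to(\bar A,\bar B)$ with $m(\bar A\bar B^\top)>0$, then $\Pi W_\tau$ is unbounded.*

**A single graph.** One might suspect that ties and strict edges together already cause a floor. The next result shows that they do not.

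**Theorem 7.** *Suppose all inputs end in the same unit-norm token, and let $r=1$. There are $\eta_0>0$ and a nonempty open set of initializations from which, for all steps $0<\eta_\tau\le\eta_0$,*
$$\sum_{\tau<N}\eta_\tau\Delta_\tau=O(\log^3N).$$

For small constant steps, or steps in $[h,2h]$, it follows that $\Delta_\tau\to0$ along a set of density one. The graph is arbitrary, so frustration in Theorem 4 cannot be replaced by the hypothesis of Theorem 6.

## 6 Related Work

The graphs and the decomposition (1) are due to Li et al. (2024), who built on Tarzanagh et al. (2023). Ji and Telgarsky (2019) proved the analogous decomposition for logistic regression. Our results do not contradict these theorems.

For separate keys and queries, Tarzanagh et al. (2023) derived a nuclear-norm bias along the regularization path. Sheen et al. (2024) proved it for gradient flow under separability and structural conditions. Closest to our setting, Zhao et al. (2024) obtained a finite-plus-diverging decomposition, with directionally convergent factors, for a log-bilinear next-token model. They use the regularization path as a heuristic proxy for gradient descent. Our objective is an instance of theirs when the embeddings are orthonormal and each input is a permutation of the vocabulary, so Theorems 4 and 6 identify limits of that proxy. More recent analyses of attention training use preconditioning (Goel et al., 2026) or gradient flow (Vashisht and Ramaswamy, 2026). Instabilities involving large attention logits are documented by Zhai et al. (2023) and Wortsman et al. (2023).

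It is well known that the sharpness of a linear network grows with the size of its factors (Mulayoff and Michaeli, 2020), and that sharpness constrains gradient descent (Cohen et al., 2021). Rigorous avoidance results concern convergence to unstable critical points (Ahn et al., 2022; Muşat and Boumal, 2025; Liang and Montúfar, 2025). Muşat and Boumal also use generic step sizes to make the update map nonsingular almost everywhere. Mohtashami et al. (2022) use volume distortion over finite horizons. Theorem 3 instead gives an infinite-horizon bound on trajectories that need not converge or stay bounded.

Comparing Jacobians with preimage counts is classical in smooth dynamics (Misiurewicz and Przytycki, 1977). The proof of Theorem 5 adapts the imbalance argument of Min et al. (2021) and the normalized-margin calculation of Lyu and Li (2020) to data with ties.

## 7 Discussion

Once keys and queries are trained separately, the token-priority graphs interact. When they are frustrated, every generic step-size band leaves a loss floor, and logarithmic decay is the threshold for recovering polynomial convergence.

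Several questions remain. Theorem 4 uses random step sizes, and for exactly constant steps we prove only Theorem 6. We do not determine which of the two mechanisms gives way at the floor. Theorem 5 leaves open the endpoint $\alpha=1$ and the identity of the limiting direction. Frustration exactly characterizes unbounded sharpness, but we prove a dynamical converse only in the setting of Theorem 7. Finally, our constants depend on the dataset and the width, so the results do not predict numerical thresholds for large models.

## A Auxiliary Results

### A.1 Structure of the Loss

Differentiating (2) gives
$$G:=\nabla\mathcal L(W)=\frac1n\sum_{i,t}s_{it}M_{it},\qquad\nabla^2\mathcal L[Z,Z]=\frac1n\sum_i\operatorname{Var}_{t\sim s_i}\langle M_{it},Z\rangle .$$
Thus $\mathcal L$ is convex and $\Gamma^2$-smooth, with $|G|\le\Gamma$ and $|G|^2\le2\Gamma^2\Delta$.

We have $\nabla f=(GB,G^\top A)$. The second derivative of $f$ in direction $(U,V)$ is
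$$\nabla^2\mathcal L[Z,Z]+2\langle G,UV^\top\rangle,\qquad Z=UB^\top+AV^\top. \tag{3}$$
Consequently,
$$|\nabla f|\le\Gamma|\theta|,\qquad\|\nabla^2f\|\le\Gamma^2|\theta|^2+\Gamma,\qquad\langle\theta,\nabla f\rangle=2\langle W,G\rangle. \tag{4}$$

Let $R_i$ be the set of positions whose tokens lie in the SCC of $y_i$. Put $q_i=\sum_{t\notin R_i}s_{it}$ and $q=\frac1n\sum_iq_i$. Following Li et al. (2024), define $\bar{\mathcal L}$ by restricting the exponential sums in (2) to $R_i$. It depends only on $\Pi W$, and
$$\mathcal L=\bar{\mathcal L}-\frac1n\sum_i\log(1-q_i),\qquad q\le\mathcal L-\bar{\mathcal L}\le Ce^{-m(W)}. \tag{5}$$

Every nonzero $Z\in\mathcal S_{\rm fin}$ has nonzero inner product with some tie. The matrices around a directed cycle sum to zero, so $Z$ has positive inner product with some tie. Each summand of $\bar{\mathcal L}$ is nonnegative, and its label positions have $M_{it}=0$. Hence $\bar{\mathcal L}$ is coercive on $\mathcal S_{\rm fin}$ and has positive definite Hessian there.

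Let $W^{\rm fin}$ be its minimizer. By (5), $\inf\mathcal L=\bar{\mathcal L}(W^{\rm fin})$, $\Delta>0$ everywhere, and
$$\Delta(W^{\rm fin}+RW^{\rm svm})\le Ce^{-R}\qquad(R\ge0). \tag{6}$$

**Lemma 2.** *Fix $\Delta_0>0$ and put $u=2+\log(\Delta_0/\Delta)$. On the set $\{\Delta\le\Delta_0\}$, the following hold with constants depending on $\Delta_0$.*

*(a) $|\Pi W|\le C$, $s_{it}\ge c$ for $t\in R_i$, and $m(W)\ge\log(1/\Delta)-C$.*

*(b) $\nabla^2\mathcal L[Z,Z]\ge c|\Pi Z|^2$.*

*(c) $\Delta\le C|G|$ and $\Delta u\le-\langle W,G\rangle+C|G|$.*

*(d) $|\langle W,G\rangle|\le C\sqrt\Delta$.*

**Proof.** (a) Coercivity bounds $\Pi W$, and (5) gives $1-q_i\ge e^{-n\Delta_0}$. Together these give $s_{it}\ge c$ on $R_i$. For a strict position $t$ and any $o\in O_i$,
$$n\Delta\ge s_{it}=s_{io}e^{\langle M_{it},W\rangle}\ge ce^{\langle M_{it},W\rangle}. \tag{7}$$
This proves the margin bound.

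(b) For $t\in R_i$, the $i$-th variance is at least $s_{io}s_{it}\langle M_{it},Z\rangle^2$. These matrices $M_{it}$ span $\mathcal S_{\rm fin}$.

(c) Since $-\langle W^{\rm svm},G\rangle\ge q$, we have $q\le C|G|$. Also $|G-\nabla\bar{\mathcal L}|\le2\Gamma q$. The function $\bar{\mathcal L}$ is strongly convex on bounded subsets of $\mathcal S_{\rm fin}$, so (5) gives
$$0\le\Delta-q\le C|\nabla\bar{\mathcal L}|^2+Cq^2\le C|G|^2 .$$
Therefore $\Delta\le C|G|$ and $(\Delta-q)u\le C|G|\sqrt\Delta\,u\le C|G|$.

Let $G'$ be the part of the sum defining $G$ that comes from strict positions. Then $G-G'\in\mathcal S_{\rm fin}$ and $|G'|\le\Gamma q$. By (a),
$$|\langle W,G-G'\rangle|\le C|G|,\qquad-\langle W,G'\rangle\ge q\,m(W)\ge qu-Cq. \tag{8}$$
Combining these bounds proves (c).

(d) By (7), each term of $\langle W,G'\rangle$ has absolute value at most $s_{it}(|\log s_{it}|+C)\le C\sqrt\Delta$. Now use (8) and $|G|\le C\sqrt\Delta$. ∎

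Part (a) and (5) also prove the characterization of $\Delta\to0$ in Section 2.1.

### A.2 Proof of Proposition 1

First let the sample size be Poisson with mean $n$, and put $\gamma=n/K^2$. Choose $\lfloor K/3\rfloor$ disjoint triples of tokens, and name the members of a triple $1,2,3$. Call the triple *good* if both of the following hold:

- Each of the five samples in Section 2.2 occurs as the last two tokens of an input, with the label drawn from the corresponding position.
- No input ending in 2 has label 1.

The second condition makes $2\to1$ strict in $\mathcal G^{(2)}$, so a good triple implies frustration.

Each required sample type has probability $1/(TK^2)$, and the forbidden type has probability at most $1/K^2$. All these types are disjoint, within and across triples. The triples are therefore good independently, with probability $p\ge(1-e^{-\gamma/T})^5e^{-\gamma}$. In the stated range, $Kp\ge c\log^5K$ with $c$ depending only on $T$.

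The Poisson variable equals $n$ with probability at least $1/(e\sqrt n)$. For exactly $n$ samples, the failure probability is thus at most $e\sqrt n\exp(-p\lfloor K/3\rfloor)\to0$. ∎

## B The Sharpness Cost of Hard Retrieval

For an edge matrix $M=(e_x-e_y)e_k^\top$, put
$$Q(M)=|MB|^2+|M^\top A|^2=|e_x-e_y|^2|b_k|^2+|e_k|^2|a_x-a_y|^2 .$$

### B.1 Proof of Lemma 1

Let $\lambda=\lambda_{\max}(\nabla^2f)$. For a tie $M$, take $(U,V)=(MB,M^\top A)$ in (3). Then $\langle Z,M\rangle=|(U,V)|^2=Q(M)$. Lemma 2(b) gives $\lambda+\Gamma\ge cQ(M)$.

It follows that $|b_k|^2\le C(\lambda+\Gamma)$ whenever $\mathcal G^{(k)}$ is cyclic. By the triangle inequality, $|a_x-a_y|^2\le C(\lambda+\Gamma)$ whenever $x$ and $y$ are linked.

Frustration provides a cyclic $\mathcal G^{(k)}$ with strict edges $y_j\to x_j$, indexed by $j\in\mathbb Z/p\mathbb Z$, such that $x_j$ is linked to $y_{j+1}$. Hence
$$p\,m(W)\le\sum_j\langle a_{y_j}-a_{x_j},b_k\rangle=\sum_j\langle a_{y_{j+1}}-a_{x_j},b_k\rangle\le pC(\lambda+\Gamma).$$
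This is the first inequality. Lemma 2(a) gives the second. ∎

### B.2 Proof of Theorem 2

Lemma 1 gives the lower bound. For any dataset, a balanced SVD factorization of the matrix in (6) has $|\theta|^2=O(R)$. By (4), $\Lambda(\varepsilon)=O(\log(1/\varepsilon))$.

Now suppose the dataset is not frustrated. Topological sorting gives functions $H_k:[K]\to\mathbb Z$ that drop by at least one along every strict edge of $\mathcal G^{(k)}$. When $\mathcal G^{(k)}$ is cyclic, we can choose $H_k$ constant on linked classes. Take orthonormal $v_1,\dots,v_K\in\mathbb R^r$, and define keys and queries in their span by
$$\begin{aligned}
b_k&=v_k,&\langle a_x,v_k\rangle&=e_x^\top W^{\rm fin}e_k+RH_k(x)&&\text{if $\mathcal G^{(k)}$ is cyclic},\\
b_k&=Rv_k,&\langle a_x,v_k\rangle&=H_k(x)&&\text{otherwise}.
\end{aligned}$$
Then $\Pi W=W^{\rm fin}$ and $m(W)\ge R-C$, so $\Delta\to0$ as $R\to\infty$.

Ties have $Q(M_{it})=O(1)$. Strict edges have $s_{it}Q(M_{it})=O(R^2e^{-R})$. For a unit direction $(U,V)$, Cauchy–Schwarz gives $\langle M_{it},Z\rangle^2\le Q(M_{it})$. Thus (3) is at most $\frac1n\sum_{i,t}s_{it}Q(M_{it})+\Gamma=O(1)$. ∎

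## C Global Behavior of Gradient Descent

### C.1 Proof of Theorem 3

**Step 1: Volume grows at most exponentially.** Let $F_\eta(\theta)=\theta-\eta\nabla f(\theta)$. The real exponential field is o-minimal (Wilkie, 1996). In an o-minimal structure, the members of a definable family have a uniformly bounded number of connected components (van den Dries, 1998, Chapter 3). So there is $\nu$ such that every fiber $F_\eta^{-1}(y)$ has at most $\nu$ components, for all $\eta$ and $y$.

A preimage at which the Jacobian is nonsingular is isolated in its fiber. Each point therefore has at most $\nu$ such preimages.

Fix the step sequence and let $\Phi_N:\theta_0\mapsto\theta_N$. By the chain rule, each point has at most $\nu^N$ nonsingular preimages under $\Phi_N$. Also $|\Phi_N(\theta)|\le(1+2\Gamma)^N|\theta|$. For any ball $\mathcal B$ centered at the origin, the area formula gives
$$\int_{\mathcal B}|\det D\Phi_N|\le\nu^N(1+2\Gamma)^{DN}\operatorname{vol}(\mathcal B).$$

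Let $\lambda_{\tau j}$ be the eigenvalues of $\nabla^2f(\theta_\tau)$. By Markov's inequality and Borel–Cantelli, almost every $\theta_0$ satisfies
$$\limsup_N\frac1N\sum_{\tau<N}\sum_{j=1}^D\log|1-\eta_\tau\lambda_{\tau j}|\le\log(2\nu)+D\log(1+2\Gamma). \tag{9}$$
By Fubini, for almost every $\theta_0$ this holds almost surely over the steps.

**Step 2: Contraction is bounded on average.** Let $z\in\mathbb R$ and $0<s\le1/2$. The event $|1-\xi_\tau z|\le s$ forces $z\ge1/4$ and confines $\xi_\tau$ to an interval of length at most $8s$. Its probability is therefore at most $8\beta s$.

Apply this conditionally on the past, with $z=h_\tau\lambda_{\tau j}$. Writing $\log^\pm$ for the positive and negative parts of $\log$, we find that
$$Y_\tau=\sum_j\log^-|1-\eta_\tau\lambda_{\tau j}|$$
has conditional mean and variance bounded in terms of $D$ and $\beta$. The strong law for martingale differences gives, almost surely,
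$$\limsup_N\frac1N\sum_{\tau<N}Y_\tau\le C. \tag{10}$$

**Step 3: Conclusion.** Adding (9) and (10) bounds the time average of $\sum_j\log^+|1-\eta_\tau\lambda_{\tau j}|$. The theorem follows from $\log(1+|x|)\le\log3+\log^+|1-x|$. ∎

### C.2 Proof of Theorem 4

(a) If $\Delta_\tau<\exp(-C_\delta/h_\tau)$, then Lemma 1 with $\Delta_0=1$ gives $\eta_\tau\|\nabla^2f(\theta_\tau)\|\ge cC_\delta-C'$. By Theorem 3, such times have upper density at most $C/\log(1+cC_\delta-C')$. This is at most $\delta$ when $C_\delta$ is large.

(b) If both properties hold, then $\Delta_\tau$ is bounded by (5). Lemma 1 gives $\|\nabla^2f(\theta_\tau)\|\to\infty$, which contradicts Theorem 3. ∎

### C.3 Proof of Theorem 5

Here $\Delta_0$ is the initial excess loss, and constants may depend on $\theta_0$. Put
$$u_s=2+\log(\Delta_0/\Delta_s),\qquad g_s=|\nabla f(\theta_s)|,\qquad t_s=\sum_{l<s}\eta_l,\qquad\Xi_s=A_s^\top A_s-B_s^\top B_s .$$
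Suppose the $K$-th largest eigenvalue of $\Xi_0$ is $2\mu>0$. The negative case is identical with $A$ and $B$ exchanged.

Take $C$ from Lemma 2(c), and set
$$\rho_s=|\theta_s|+1+2C/\sqrt\mu,\qquad P=2\rho_0^2,\qquad C_1=4\Gamma^2+\Gamma,\qquad c_0=\min\Big\{\frac1\Gamma,\frac{\mu}{2\Delta_0},\frac1{2C_1P}\Big\}.$$

**Lemma 3.** *Let $\psi:[1,\infty)\to[0,\infty)$ be nonincreasing with $\int\psi\le c_0$. If $\eta_s\le\psi(u_s)$ for all $s<\tau$, then*
$$\Delta_{s+1}\le\Delta_s-\tfrac12\eta_sg_s^2\quad(s<\tau),\qquad\rho_s^2\le Pu_s,\quad t_s\Delta_su_s\le P\quad(s\le\tau).$$

**Proof.** We prove the first two claims by induction. They hold at time 0. Assume they hold up to time $s<\tau$. Then $u_l\ge2$ for $l\le s$, and so $\eta_l\le c_0/(u_l-1)\le2c_0/u_l\le c_0$.

*The gradient is large.* The first-order terms cancel in $\Xi_{l+1}-\Xi_l$, which leaves $\|\Xi_{l+1}-\Xi_l\|\le\eta_l^2g_l^2$. Thus $\|\Xi_s-\Xi_0\|\le2c_0\Delta_0\le\mu$. Since $A_s^\top A_s\succeq\Xi_s$, we obtain $A_sA_s^\top\succeq\mu I$ and $g_s\ge\sqrt\mu\,|G_s|$. Lemma 2(c) and (4) now give
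$$2\Delta_su_s\le\rho_sg_s. \tag{11}$$

*The loss decreases.* Along the next step, $|\theta|\le2|\theta_s|$. Hence $\|\nabla^2f\|\le C_1\rho_s^2\le C_1Pu_s$ there. Put
$$x_s=\tfrac12C_1P\eta_su_s\le\tfrac12,\qquad\delta_s=(1-x_s)\eta_sg_s^2/\Delta_s.$$
Taylor's theorem gives $\Delta_{s+1}\le(1-\delta_s)\Delta_s$. This proves the descent claim. It also shows that $\delta_s<1$ and $u_{s+1}\ge u_s+\delta_s$.

*The norm grows slowly.* By (11),
$$2\log\frac{\rho_{s+1}}{\rho_s}\le\frac{2\eta_sg_s}{\rho_s}\le\frac{\delta_s}{(1-x_s)u_s}\le\delta_s\Big(\frac1{u_s}+C_1P\psi(u_s)\Big).$$
The same bound holds at all earlier steps. The intervals $(u_l,u_l+\delta_l)$ are disjoint and have length less than one. Summing over $l\le s$ therefore gives
$$2\log\frac{\rho_{s+1}}{\rho_0}\le\int_2^{u_{s+1}}\Big(\frac1{u-1}+C_1P\psi(u-1)\Big)du\le\log u_{s+1}+\frac12 .$$
Hence $\rho_{s+1}^2\le Pu_{s+1}$, which closes the induction.

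*The rate.* By (11), $\Delta_s-\Delta_{s+1}\ge2\eta_s\Delta_s^2u_s/P$. The function $\varphi=\Delta u$ is concave in $\Delta$, with derivative $u-1\ge u/2$. Thus $\varphi_s-\varphi_{s+1}\ge\eta_s\varphi_s^2/P$, and so $1/\varphi_{s+1}\ge1/\varphi_s+\eta_s/P$. Summing proves the third claim. ∎

**Proof of (a).** Take $\psi=2h\cdot\mathbf 1[u\le c_0/(2h)]$ and $c=c_0/4$. For small $h$, the inequality $\Delta_s>\varepsilon=e^{-c/h}$ implies $u_s\le c_0/(2h)$. So Lemma 3 applies until the excess loss reaches $\varepsilon$. Before that time, monotonicity of $\varphi$ gives
$$P\ge h\tau\,\varepsilon\big(2+\log(\Delta_0/\varepsilon)\big)\ge c\tau\varepsilon/2,$$
which bounds the number of steps. ∎

**Proof of (b).** Take $\psi(u)=c_0(\alpha-1)u^{-\alpha}$, and assume inductively that $\eta_s\le\psi(u_s)$ for $s<\tau$.

For $2\le s\le\tau$, let $j=\lceil s/2\rceil$. Then $t_s-t_j\le2jh_j\le2t_j$. Cauchy–Schwarz and Lemma 3 give
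$$\rho_s-\rho_j\le\sum_{j\le l<s}\eta_lg_l\le\sqrt{2(t_s-t_j)\Delta_j}\le2\sqrt{P/u_j}.$$
Since $\rho_j^2\le Pu_j$ and $u_j\ge2$, it follows that $\rho_s^2\le\rho_j^2+6P$. Iterating down to $\rho_1\le2\rho_0$ yields $\rho_\tau^2\le C\log(\tau+3)$.

By Lemma 2(a), $u_\tau\le\Gamma|W_\tau|+C\le C_2\log(\tau+3)$, with $C_2$ independent of $h$. Hence $\eta_\tau\le2hC_2^\alpha u_\tau^{-\alpha}\le\psi(u_\tau)$ for small $h$. The induction therefore continues for all $\tau$.

We have shown $|W_\tau|=O(\log\tau)$. Since $t_\tau\ge h\tau(\log(\tau+3))^{-\alpha}$, Lemma 3 first gives $u_\tau\ge(1-o(1))\log\tau$ and then gives the stated rate. Finally, $\Pi W_\tau\to W^{\rm fin}$, and $m(W_\tau)\ge(1-o(1))\log\tau$ by Lemma 2(a). These two facts prove the claim about limit points. ∎

## D Constant Step Sizes

### D.1 Proof of Theorem 6

Let $F=F_\eta$, and define $J(\theta)(U,V)=\Pi(UB^\top+AV^\top)$. This operator is linear in $\theta$, and $\|J(\theta)\|\le|\theta|$.

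Fix an integer $R\ge1$ and a unit vector $\bar\theta$ with $\bar J=J(\bar\theta)\ne0$. Let $\sigma$ be the least nonzero singular value of $\bar J$, and let $\mathsf P$ project onto $(\ker\bar J)^\perp$. For $\epsilon\le\sigma/4$, define
$$\mathcal C=\{\delta:|\mathsf P\delta|\ge|\delta|/2\},$$
$$\Omega=\Big\{\theta:\ |\theta|>\tfrac1\epsilon,\ \ \big|\tfrac{\theta}{|\theta|}-\bar\theta\big|<\epsilon,\ \ |\Pi W|\le R,\ \ m(W)>\tfrac1\epsilon\Big\}.$$

**Step 1: Differences in the cone are small.** Let $\theta,\theta'\in\Omega$ with $\delta=\theta'-\theta\in\mathcal C$. Bilinearity gives $\Pi(W'-W)=J(\frac{\theta+\theta'}2)\delta$. Hence
$$2R\ge\frac{|\theta|+|\theta'|}2\Big(\frac\sigma2-\epsilon\Big)|\delta|,\qquad\text{so}\qquad|\delta|\le\frac{16R}{\sigma|\theta|}. \tag{12}$$

**Step 2: Such differences expand.** By (12), $W$ varies by $O(1)$ on the segment from $\theta$ to $\theta'$, uniformly as $\epsilon\to0$. On this segment, $\nabla^2\bar{\mathcal L}\succeq cI$ on $\mathcal S_{\rm fin}$, and $\|\nabla^2\mathcal L-\nabla^2\bar{\mathcal L}\|\le Cq\le Ce^{-1/\epsilon}$. Integrating (3) along the segment gives
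$$F(\theta')-F(\theta)=-\eta|\theta|^2\big(\bar J^\top H\bar J+\mathcal E\big)\delta,$$
where $H\succeq cI$ on $\mathcal S_{\rm fin}$, and $\|\mathcal E\|\to0$ uniformly as $\epsilon\to0$.

The vector $\bar J^\top H\bar J\delta$ lies in the range of $\mathsf P$ and has norm at least $c\sigma^2|\delta|/2$. Choose $\epsilon=\epsilon(\bar\theta,R)$ small enough. Then $F(\theta')-F(\theta)$ lies in $\mathcal C$ and has norm at least $2|\delta|$.

**Step 3: Null sets.** Let $\Omega_\infty$ be the Borel set of points whose forward orbits stay in $\Omega$. By Steps 1 and 2, no two distinct points of $\Omega_\infty$ differ by an element of $\mathcal C$. Thus $\Omega_\infty$ meets each line parallel to a fixed nonzero vector in the range of $\mathsf P$ at most once. By Fubini, it is null.

For each $R$, countably many of the balls with center $\bar\theta$ and radius $\epsilon(\bar\theta,R)$ cover the unit vectors with $J\ne0$. Consider a trajectory as in the theorem, and suppose $\Pi W_\tau$ is bounded. Let $\mathcal G^{(k)}$ have a tie and a strict edge. Positive margin forces $\bar B^\top e_k\ne0$, and the tie then gives $J(\bar A,\bar B)\ne0$. Also $m(W_\tau)\to\infty$. So the trajectory enters one of countably many null sets $\Omega_\infty$.

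Finally, $F$ is analytic, and the condition on $\eta$ says that $DF(0)$ is invertible. Hence $F$ is a local diffeomorphism almost everywhere, and preimages of null sets are null. ∎

### D.2 Proof of Theorem 7

Let $e_k$ be the common last token. Put $a=A$, $b=B^\top e_k$ and $w=We_k=ba$. We regard $\mathcal L$ as a function of $w$, and we identify $M_{it}$, $W^{\rm fin}$ and $W^{\rm svm}$ with their products with $e_k$. With $g=\nabla\mathcal L(w)$ and $p=\langle w,g\rangle$, a step of size $\eta$ is
$$a_+=a-\eta bg,\qquad b_+=b-\eta p/b.$$

Let $z$ be the projection of $a$ onto the cone $\{z:\langle M_{it},z\rangle\le0\ \forall i,t\}$, and let $d=|a-z|$. Then $\langle z,g\rangle\le0$. By Hoffman (1952), the distance to a nonempty polyhedron is at most a constant times the largest constraint violation. Hence, for some $c_1>0$ and all $b>0$,
$$c_1bd-C\le\mathcal L(w)\le\Gamma bd+C,\qquad\mathcal L(bz)\le C,\qquad|p-\mathcal L(w)|\le C. \tag{13}$$
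The last bound holds because log-sum-exp exceeds the softmax mean of the logits by an entropy. Combined with Lemma 2(d), it gives $p^2\le C\Delta(1+\Delta)$. We also have
$$d_+^2\le|a_+-z|^2=d^2-2\eta\langle w-bz,g\rangle+\eta^2b^2|g|^2. \tag{14}$$

**Step 1: An invariant region.** Choose $\kappa>0$ with $8\Gamma\kappa^2\le c_1$ and $\kappa^2+2\Gamma\kappa\le1/2$. Then choose $b_*\ge2$ large, and then $\eta_0$ small. Put $\Psi=b^2-d^2-\Delta$. We claim that
$$\mathcal U=\{b>0,\ d\le\kappa b,\ \Psi\ge b_*^2\}$$
is invariant. It has nonempty interior, as one sees by taking $a$ near zero and $b$ large.

On $\mathcal U$, (13) gives $\Delta,|p|\le2\Gamma\kappa b^2$. Hence $|b_+/b-1|\le2\Gamma\kappa\eta$.

If $d<\kappa b/2$, then $d_+\le d+\eta\Gamma b\le\kappa b_+$. Otherwise, convexity and (13) give $\langle w-bz,g\rangle\ge c_1\kappa b^2/3$. Then (14) yields
$$d_+^2\le\kappa^2b^2\Big(1-\frac{\eta c_1}{2\kappa}\Big)\le\kappa^2b^2(1-4\Gamma\kappa\eta)\le\kappa^2b_+^2 .$$

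It remains to control $\Psi$. We have $\nabla^2\mathcal L(w)[w,w]\le\frac1n\sum_{i,t}s_{it}\log^2s_{it}\le C$. So for $b\ge1$, formula (3) gives $\|\nabla^2f\|\le Cb^2$, whatever $a$ is. Hence there is $c_2>0$ such that $\eta b^2\le c_2$ implies
$$\Delta_+\le\Delta-\tfrac12\eta b^2|g|^2\le\Delta-\eta^2b^2|g|^2.$$
By (14) and $b_+^2\ge b^2-2\eta p$, we always have $b_+^2-d_+^2\ge b^2-d^2-\eta^2b^2|g|^2$. Thus $\Psi_+\ge\Psi$ when $\eta b^2\le c_2$.

If instead $\eta b^2>c_2$, then $b_+\ge2b_*$ because $\eta_0$ is small. By $d_+\le\kappa b_+$ and (13), $\Psi_+\ge b_+^2/2\ge b_*^2$. This proves invariance.

**Step 2: A cubic potential.** Fix $N\ge2$ and let $v=W^{\rm fin}+3(\log N)W^{\rm svm}$. By (6), $\Delta(v)\le CN^{-3}$. Put $V=b^3/3-\langle v,a\rangle$. On $\mathcal U$ we have $p^2\le Cb^2\Delta$ and $|\eta p|\le b^2$. Expanding $b_+^3$ and using convexity gives, for small $\eta_0$,
$$V_+-V\le-\eta b\langle w-v,g\rangle+2\eta^2p^2/b\le-\eta b\big(\tfrac12\Delta-\Delta(v)\big).$$
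Since $p\ge-C$, we have $b_\tau\le CN$ for $\tau\le N$. Let $S_\tau=\sum_{s<\tau}\eta_sb_s\Delta_s$. Summing the last display gives
$$S_\tau+b_\tau^3\le C(1+|a_\tau|)\log N\qquad(\tau\le N). \tag{15}$$

Each step increases $|a|^2-b^2$ by at most $\eta^2b^2|g|^2\le C\eta b^2\Delta$. With $Y=\max_{\tau\le N}(S_\tau+b_\tau^3)\ge1$, this gives
$$|a_\tau|^2\le C+b_\tau^2+CS_\tau\max_{s\le\tau}b_s\le CY^{4/3}.$$
Substituting into (15) yields $Y\le CY^{2/3}\log N$, so $Y\le C\log^3N$. Since $b_s\ge1$, the theorem follows. ∎
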